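# Knotted time-reversal symmetries in two degrees of freedom

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reversible neural networks represent a map $T$ with reversing symmetry $R$ as $Rg^{-1}Rg$. This is possible exactly when the involution $RT$ is conjugate to $R$, so the architecture rests on a linearisation problem. We solve this problem in the negative on standard symplectic $\mathbb R^4$. There are continuum many topologically distinct anti-symplectic involutions, and as many symplectic ones, whose fixed planes are knotted.

One of the resulting reversible symplectic maps is smooth and bi-Lipschitz, yet its relative distance at infinity from all maps $Rg^{-1}Rg$, with $g$ a homeomorphism, is bounded below. A compactly supported bi-Lipschitz variant, smooth except at one point, is approximated to accuracy $\delta$ with symplectic $g$ only if $\sup\|Dg\|\ge c\,\delta^{-1/4}$. All our examples remain limits of networks on compact sets. In the positive direction, for momentum reversal on $\mathbb R^4$, every smooth reversible symplectic self-map of a compact, symmetric, strictly star-shaped domain factorises.

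**Keywords:** time-reversal symmetry, symplectic neural networks, Smith conjecture, real Lagrangians

## 1. Introduction

Building a symmetry into a neural network usually means committing to a formula that produces only symmetric maps. One then has to ask whether the formula produces all of them. For time-reversal symmetry, this is a question in symplectic topology.

Let $R$ be a linear involution of $\mathbb R^{2n}$ that preserves or reverses the standard symplectic form $\omega$. The main example is momentum reversal, $R(q,p)=(q,-p)$. An invertible map $T$ is *$R$-reversible* if $RTR=T^{-1}$ (Lamb and Roberts, 1998). Equivalently, $\sigma=RT$ is an involution. We say that $T$ *factorises* if
$$T=Rg^{-1}Rg,\qquad\text{that is,}\qquad \sigma=g^{-1}Rg. \tag{1}$$

Valperga et al. (2022) use (1) to make symplectic networks (Jin et al., 2020; Burby et al., 2020) exactly reversible. Their Theorem 3.1 asserts that a reversible diffeomorphism of $\mathbb R^{d}$ factorises if it is isotopic to the identity through reversible maps, with $g$ symplectic if $T$ is. The proof integrates a vector field that need not be complete. The isotopy hypothesis offers no protection, because one can always zoom in on a fixed point of $\sigma$. The real question is whether every symplectic or anti-symplectic involution of standard phase space is conjugate to a linear one.

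In the plane, a topological conjugacy always exists (see Constantin and Kolev, 1994). In dimension four, smooth involutions can have knotted fixed sets, contrary to the generalised Smith conjecture (Giffen, 1966; Gordon, 1974). The symplectic evidence in this dimension points towards rigidity:

- Lagrangian planes that are flat at infinity are unknotted (Eliashberg and Polterovich, 1996).
- Anti-symplectic involutions of rational surfaces deform to Kähler ones (Kharlamov and Shevchishin, 2020).
- Chen (2010) surveys similar results for symplectic actions of finite groups.

To our knowledge, no non-linearisable symplectic or anti-symplectic involution of standard $\mathbb R^4$ was known.

We construct continuum many of each kind (Theorem 3.2). The symplectic analogue of the Smith conjecture therefore fails for involutions of $\mathbb R^4$. So does the factorisation theorem, even if $g$ is only required to be a homeomorphism. Theorem 3.4 turns the knotting into lower bounds for approximation.

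Some of our examples satisfy $T(\lambda z)=\lambda T(z)$ near infinity for one $\lambda>1$. For momentum reversal this is close to optimal: if the same identity holds for all $\lambda\ge1$, a smooth factorisation exists. This follows from a positive result on star-shaped domains (Theorem 4.1).

The construction adapts Whitehead's (1935) nested solid tori, together with the fact that their clasps can be undone in dimension four (Glimm, 1960). The compactly supported example is in the spirit of Bing's (1952) wild involution. The new ingredient is an immersed Lagrangian disc whose clasps lie on the fixed set. A Hamiltonian isotopy undoes them by breaking the symmetry.

## 2. Setup

Write $z=(x,y)\in\mathbb R^2\times\mathbb R^2$, $\omega=\sum dx_i\wedge dy_i$ and $r(x_1,x_2)=(-x_1,x_2)$. Throughout, $R$ is one of
$$R_-(x,y)=(rx,-ry),\qquad R_+(x,y)=(rx,ry).$$
The involution $R_-$ is anti-symplectic. It is momentum reversal in the coordinates $q=(y_1,x_2)$, $p=(-x_1,y_2)$. The involution $R_+$ is symplectic. Put $v=y_2$ for $R_-$ and $v=y_1$ for $R_+$, so that in both cases
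$$\operatorname{Fix}R=\{x_1=v=0\},\qquad \pi_1(\mathbb R^4\setminus\operatorname{Fix}R)=\mathbb Z .$$

A *reversible symplectic network* is a map (1) in which $g$ is a composition of polynomial Hénon maps. We write $B$ for the closed unit ball. An embedding is *conformal* if it multiplies $\omega$ by a positive constant. A compact domain is *strictly star-shaped* if its boundary is smooth and the radial vector field points strictly outwards along it.

We use four known facts.

**(A)** Every symplectomorphism of $\mathbb R^4$ is a $C^\infty$ limit, on compact sets, of compositions of polynomial Hénon maps (Turaev, 2003). Hence every map (1) with $g$ a symplectomorphism is such a limit of reversible symplectic networks.

**(B)** A symplectic embedding of a strictly star-shaped domain into $\mathbb R^4$ extends to a compactly supported symplectomorphism (McDuff and Salamon, 2017, §3.3).

**(C)** For $\rho<1$, a symplectic embedding $\rho B\to\operatorname{int}B$ extends to a symplectomorphism compactly supported in $\operatorname{int}B$. This follows by isotopy extension from the connectedness of the space of such embeddings (McDuff, 1991).

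**(D)** In an exact symplectic manifold, an isotopy $\kappa_t$ of embedded circles with constant action is induced by a compactly supported Hamiltonian isotopy. Indeed, $\omega(\partial_t\kappa_t,\cdot)$ has zero integral over the circle, so it agrees along the circle with some $dH_t$.

## 3. Knotted reversing symmetries

We first embed a solid torus into itself, equivariantly and with image inside a symplectic ball. We then iterate this embedding outwards.

### 3.1 A Lagrangian clasp

Let $M$ be the quotient of $\mathbb R^4$ by $x_1\sim x_1+2$, and put
$$X=\{|x_2|,|y_1|,|y_2|\le1\}\subset M .$$
The involution $R$ acts on $X$. Its fixed set is $F=F_0\sqcup F_1$, where $F_i=\{x_1=i,\ v=0\}$ is a disc.

Projection to $(x_1,v)$ is a homotopy equivalence from $X\setminus F$ to a twice punctured annulus. We base loops in the contractible set $O=\{0<x_1<\tfrac12\}$. Let $a$ and $b$ generate the fundamental groups of
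$$\{|x_1|<\tfrac12\}\setminus F_0\qquad\text{and}\qquad\{0<x_1<\tfrac32\}\setminus F_1,$$
respectively. Then $\pi_1(X\setminus F)$ is freely generated by $a$, $b$ and the core circle pushed off $F$.

**Proposition 3.1.** *For each integer $m\ge1$ there is a conformal embedding $j:B\to\operatorname{int}X$ with the following property. For all small $\varepsilon>0$ there is an embedding $\phi:X\to j(\operatorname{int}B)$ with $\phi R=R\phi$ and $\phi^*\omega=\varepsilon\omega$, such that:*

1. *$\phi^{-1}(F)=F$ and $\phi(F)\subset F_0$.*
2. *$\phi_*a=a^{\pm1}$ and $\phi_*b=w\,a^{\pm1}w^{-1}$, where $w=b^{\pm m}$.*
3. *Modulo the normal closure of $b^m$, the image of $\phi_*$ lies in $\langle a\rangle$.*

**Proof.** *An immersed Lagrangian.* Let $s(x_2)=\sin(4\pi mx_2)$ and let $S$ be a primitive of $s$. For small $\eta>0$ put
$$f=\eta\big(x_1^3+x_1S(x_2)\big)\ \text{ for }R_-,\qquad f=\tfrac\eta2\,x_1^2\,s(x_2)\ \text{ for }R_+ .$$
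On $Q=(-\tfrac32,\tfrac32)\times(-1,1)$, the map $\Gamma(x)=(x,\nabla f(x))$ is a Lagrangian immersion into $\operatorname{int}X$. It satisfies $\Gamma r=R\Gamma$, and in both cases its $v$-coordinate is $\eta x_1s(x_2)$.

Suppose $\Gamma(x_1,x_2)=\Gamma(x_1-2,x_2)$. The coordinate $v$ gives $s(x_2)=0$. The other fibre coordinate then gives $x_1^2=(x_1-2)^2$. So $\Gamma$ identifies exactly the pairs $(\pm1,x_2)$ with $s(x_2)=0$. Call this finite set of points $Z$.

Choose a smooth $r$-invariant disc $\Delta\subset Q$ whose boundary avoids $Z$ and which contains exactly $m$ of these pairs, all with $s'(x_2)>0$. A thin neighbourhood of a symmetric comb with its spine on $x_1=0$ will do. Parametrise $\partial\Delta$ by $\gamma:\mathbb R/2\mathbb Z\to Q$, with $\gamma(-t)=r\gamma(t)$ and $\gamma_1(t)>0$ for $0<t<1$.

*The ball.* Identify $\Delta$ with a round disc in such a way that the points of $Z\cap\Delta$ have distinct positive radii. This is the step that breaks the symmetry. No concentric circle contains both points of a pair, so $\Gamma$ embeds each of these circles. They all have action zero, because $\Gamma^*(y\,dx)=df$.

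By (D), a Hamiltonian isotopy of $\operatorname{int}X$ moves $\Gamma(\partial\Delta)$ into a small Euclidean ball. Pulling that ball back gives $j$ with $\Gamma(\partial\Delta)\subset j(\operatorname{int}B)$.

*The embedding.* Let $\nu$ be the outward unit normal of $\gamma$. For small $\beta>0$, the map
$$e(x_1,x_2)=\gamma(x_1)+\beta x_2\nu(x_1)$$
embeds the annulus $\mathbb R/2\mathbb Z\times[-1,1]$ in $Q\setminus Z$ and commutes with $r$. Moreover, $\Gamma e$ is an embedding into $j(\operatorname{int}B)$. Define
$$\phi(x,y)=\big(e(x),\ \nabla f(e(x))+\varepsilon\,De(x)^{-\top}y\big)\in M. \tag{2}$$
This map is a fibre scaling, followed by a cotangent lift, a shear and the projection to $M$. Hence $\phi^*\omega=\varepsilon\omega$, and $\phi$ commutes with $R$. For small $\varepsilon$ it is an embedding into $j(\operatorname{int}B)$, since a local diffeomorphism that is injective on a compact set is injective near that set.

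Equivariance and injectivity give $\phi^{-1}(F)=F$. The first coordinate of $e$ vanishes at $x_1=0,1$, which completes (1).

*The fundamental group.* The half $0<x_1<1$ of the core circle is mapped to the arc $\Gamma\gamma|_{(0,1)}$. The projection of this arc to the $(x_1,v)$-plane starts and ends at the origin and lies in $0<x_1<\frac32$. Its winding number about $(1,0)$ counts the zeros of $(x_1-1,\eta x_1s(x_2))$ in the right half of $\Delta$. There are $m$ zeros, all with positive Jacobian. With its ends trimmed to lie in $O$, the arc therefore represents $w=b^{\pm m}$.

Take the base point on the core, close to $F_0$. The loop $a$ is a small meridian there. The loop $b$ runs along the half core, circles $F_1$ and returns. Since $\phi$ sends small meridians of $F$ to small meridians of $F_0$, we obtain (2).

The other half of the core is mapped to the $R$-image of the same arc. Modulo conjugates of $b^m$, both arcs can be replaced by paths in $\{|x_1|<\frac12\}\setminus F_0$. This gives (3). ∎

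### 3.2 Failure of the factorisation

**Theorem 3.2.** *Let $R=R_-$ or $R_+$. For every sequence $(m_k)_{k\ge0}$ of positive integers there is an $R$-reversible symplectomorphism $T$ of $\mathbb R^4$ with the following properties.*

**(a)** *The set $L=\operatorname{Fix}(RT)$ is a properly embedded plane, and $\pi_1(\mathbb R^4\setminus L)$ contains a free group of rank two. In particular, no homeomorphism $g$ of $\mathbb R^4$ satisfies (1).*

**(b)** *The topological conjugacy class of $RT$ determines the set of primes that divide infinitely many $m_k$. In particular, there are continuum many classes.*

**(c)** *$T$ is smoothly isotopic to the identity through $R$-reversible symplectomorphisms.*

**(d)** *On each compact set, (1) holds for some compactly supported symplectomorphism $g$.*

**(e)** *If the sequence is constant, $T$ can be chosen so that $T(\lambda z)=\lambda T(z)$ outside a compact set, for some $\lambda\ge2$. All derivatives of $T^{\pm1}$ of positive order are then bounded.*

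**Proof.** Let $j_k,\phi_k$ be given by Proposition 3.1 for $m_k$, and put
$$\iota_k=j_k^{-1}\phi_k:X\to\operatorname{int}B,\qquad c_k=\iota_{k+1}j_k:B\to\operatorname{int}B .$$
Then $c_k\iota_k=\iota_{k+1}\phi_k$. Taking the numbers $\varepsilon$ small, we have $c_k^*\omega=\lambda_k^{-2}\omega$ with $\lambda_k\ge2$. By (C),
$$c_k(z)=\psi_k(z/\lambda_k)$$
for a symplectomorphism $\psi_k$ supported in $\operatorname{int}B$. This formula extends $c_k$ to a diffeomorphism of $\mathbb R^4$, whose inverse is multiplication by $\lambda_k$ outside $B$.

Define conformal embeddings
$$h_k=c_0^{-1}\cdots c_{k-1}^{-1}\iota_k:X\to\mathbb R^4 .$$
They satisfy $h_{k+1}\phi_k=h_k$. Put $X_k=h_k(X)$ and $B_k=\lambda_0\cdots\lambda_{k-1}B$. Then $B_k=h_{k+1}(j_kB)$, so
$$X_k\subset B_k\subset\operatorname{int}X_{k+1}. \tag{3}$$
Thus the $X_k$ exhaust $\mathbb R^4$. Since each $\phi_k$ commutes with $R$, the maps $h_kRh_k^{-1}$ fit together into a smooth involution $\sigma$ of $\mathbb R^4$. It satisfies $\sigma^*\omega=R^*\omega$. Hence $T=R\sigma$ is symplectic and $R$-reversible.

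(a) The set $L\cap X_k=h_k(F)$ lies in the interior of the disc $h_{k+1}(F_0)$. So the closed submanifold $L$ is an increasing union of open discs, and hence a plane.

The group $\pi=\pi_1(\mathbb R^4\setminus L)$ is the direct limit of copies of $\pi_1(X\setminus F)$ under the maps $\phi_{k*}$. By Proposition 3.1(2), these maps preserve $\langle a,b\rangle$ and send nontrivial reduced words to nontrivial reduced words. Therefore $\langle a,b\rangle$ injects into $\pi$. A homeomorphism satisfying (1) would force $\pi\cong\mathbb Z$.

(b) Let $\mu$ be a meridian of $L$ and let $p$ be a prime. The group $\pi/\langle\!\langle\mu^p\rangle\!\rangle$ is a topological invariant of the pair $(\mathbb R^4,L)$. It is the direct limit of copies of
$$\pi_1(X\setminus F)/\langle\!\langle a^p,b^p\rangle\!\rangle=\mathbb Z_p*\mathbb Z_p*\mathbb Z .$$
If $p$ divides infinitely many $m_k$, infinitely many connecting maps have cyclic image by Proposition 3.1(3), so the limit is abelian. Otherwise $b^{m_k}\neq1$ for all large $k$. The reduced-word argument then shows that $\mathbb Z_p*\mathbb Z_p$ injects into the limit. Finally, every set of primes arises from some sequence.

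(c) Fix $z_0\in L$. The involutions
$$z\mapsto t^{-1}\big(\sigma(z_0+tz)-z_0\big)$$
depend smoothly on $t\in[0,1]$. They join $D\sigma(z_0)$ to a conjugate of $\sigma$ by a translation. The linear involution $D\sigma(z_0)$ is conjugate to $R$ in the connected group $Sp(4,\mathbb R)$. This gives a smooth path from $R$ to $\sigma$, which we multiply by $R$.

(d) The cotangent lift $(x,y)\mapsto(e(x),De(x)^{-\top}y)$ embeds $X$ equivariantly and symplectically in $\mathbb R^4$. Combining it with $h_{k+1}^{-1}$ and a dilation gives an equivariant symplectic embedding $(X_{k+1},\sigma)\to(\mathbb R^4,R)$. Restrict it to $B_k$ and extend by (B). By (3), the resulting map $g$ satisfies $g\sigma=Rg$ on $X_k$.

(e) Use the same $j,\phi,\psi$ at every step. Then $h_{k+1}=c^{-1}h_k$, so $\sigma$ commutes with $c$. If $z\notin X_1$, both $z$ and $\sigma z$ lie outside $B$, where $c^{-1}$ is multiplication by $\lambda$. Hence $\sigma(\lambda z)=\lambda\sigma(z)$. ∎

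By (a) and (c), Theorem 3.1 of Valperga et al. (2022) is false for symplectic maps of $\mathbb R^4$. By (b), it cannot be repaired by replacing the inner $R$ in (1) with a countable list of template involutions.

There is also a dynamical consequence. Consider a reversible time-periodic system on $\mathbb R^4$ with a complete flow. Its period map satisfies (1), with $g$ the flow over half a period. None of our maps is therefore the period map of such a system.

### 3.3 Lower bounds for approximation

Fix the data of Theorem 3.2(e). We first remove the inner scale. Put $\Theta_k(z)=c^k(\lambda^kz)$, so that
$$\Theta_k=\psi\circ(\lambda^{-1}\psi\lambda)\circ\cdots\circ(\lambda^{1-k}\psi\lambda^{k-1}).$$
These symplectomorphisms are supported in $B$. They stabilise on compact subsets of $\mathbb R^4\setminus0$ to an embedding $\Theta:\mathbb R^4\setminus0\to\mathbb R^4$.

The involutions
$$\sigma_k=\Theta_k^{-1}\sigma\Theta_k=\lambda^{-k}\sigma\lambda^k$$
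share a Lipschitz constant, and $\sigma_{k'}=\sigma_k$ outside $\lambda^{-k}X_1$ for $k'\ge k$. They converge uniformly to a Lipschitz involution $\sigma_*$. This limit fixes $0$, is smooth elsewhere, commutes with multiplication by $\lambda$, and equals $\sigma$ outside $X_1$.

Let $L_*=\operatorname{Fix}\sigma_*$. Since $\Theta\sigma_*=\sigma\Theta$, the map $\Theta$ sends $\mathbb R^4\setminus L_*$ into $\mathbb R^4\setminus L$.

Write $A(\rho_1,\rho_2)=\{\rho_1\le|z|\le\rho_2\}$. Represent $a$ and $b$ in the face $x_2=1$ of $X$, and denote their images under $h_1$ by the same letters. These loops lie in $A(1,\lambda)$, where $\Theta$ is the identity. They do not commute in $\pi$, and hence do not commute in $\pi_1(\mathbb R^4\setminus L_*)$. This property survives perturbations that are only uniformly small.

**Lemma 3.3.** *There is $\varepsilon_0\in(0,1)$ with the following property. Let $g$ be a homeomorphism of $\mathbb R^4$, and put $\sigma'=g^{-1}Rg$ and $L'=\operatorname{Fix}\sigma'$. Suppose that*
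$$|\sigma'z-\sigma_*z|\le\varepsilon_0|z|\quad\text{on }A(\rho_1/2,2\rho_2),$$
*and that the loops $\lambda^ka,\lambda^kb$ lie in $A(\rho_1,\rho_2)$ for some $k\in\mathbb Z$. Then these loops avoid $L'$ and do not commute in $\pi_1(A(\rho_1,\rho_2)\setminus L')$.*

**Proof.** By scaling we may take $k=0$. The involution $\sigma_*$ descends to the closed manifold $(\mathbb R^4\setminus0)/\lambda$. Lift a thin equivariant tubular neighbourhood of its fixed set to a closed disc bundle $N$ over $L_*\setminus0$, disjoint from $a$ and $b$. The involution $\sigma_*$ acts as $-1$ on the fibres.

Choose a compact subsurface $\Sigma\subset L_*\setminus0$ such that the part $N_\Sigma$ of $N$ over $\Sigma$ satisfies
$$N\cap A(\rho_1,\rho_2)\subset N_\Sigma\subset A(2\rho_1/3,3\rho_2/2).$$
Let $P\subset N_\Sigma$ be the boundary circle bundle.

A point of $L'$ in $A(\rho_1/2,2\rho_2)$ satisfies $|z-\sigma_*z|\le\varepsilon_0|z|$. By compactness of the quotient, it lies in the half-radius bundle $\frac12N$ once $\varepsilon_0$ is small. In particular, $L'$ avoids $a$, $b$ and $P$.

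Let $\theta:\mathbb R^4\setminus L'\to S^1\subset\mathbb C$ be the angle about $\operatorname{Fix}R$, composed with $g$. Then $\theta\sigma'=-\theta$. We claim that $\theta$ has odd degree on each fibre of $P$. Follow half a fibre from $z$ to $\sigma_*z$, and then a straight segment to $\sigma'z$. This path and its $\sigma'$-image form a loop of odd degree. For small $\varepsilon_0$, that loop is homotopic to the fibre by a short homotopy outside $\frac12N$, which proves the claim.

Over each component of $\Sigma$, the group $H^1(P;\mathbb Q)$ is therefore spanned by the class of $\theta$ and classes pulled back from $\Sigma$. All these classes extend over $N_\Sigma\setminus L'$.

Form a space $K$ by attaching a $K(\mathbb Q,1)$ to $\mathbb R^4\setminus L$ along a meridian circle, which represents $1\in\mathbb Q$. The meridian has infinite order, so $\pi_1K=\pi*_{\mathbb Z}\mathbb Q$ contains $\pi$.

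Shrinking the fibres of $P$ homotopes $\Theta|_P$ into a punctured tubular neighbourhood of the plane $L$, and thus into the meridian circle. The resulting map $P\to K(\mathbb Q,1)$ extends over $N_\Sigma\setminus L'$, because its cohomology class does. By homotopy extension, $\Theta|_P$ extends to a map $N_\Sigma\setminus L'\to K$.

Using $\Theta$ outside $N$, we obtain a continuous map $A(\rho_1,\rho_2)\setminus L'\to K$ that is the identity on $a$ and $b$. These loops do not commute in $\pi_1K$. ∎

**Theorem 3.4.** *Let $R=R_-$ or $R_+$.*

**(a)** *For the smooth map $T$ of Theorem 3.2(e) and every homeomorphism $g$ of $\mathbb R^4$,*
$$\limsup_{|z|\to\infty}\frac{|Rg^{-1}Rg(z)-T(z)|}{|z|}\ge\varepsilon_0 .$$

**(b)** *There is a compactly supported $R$-reversible bi-Lipschitz homeomorphism $T_*$ of $\mathbb R^4$, smooth and symplectic away from $0$, that has no factorisation (1) with $g$ a homeomorphism. It is a uniform limit of smooth, symplectically factorisable maps with a common Lipschitz constant. There is $c>0$ such that every symplectomorphism $g$ satisfies*
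$$\sup_B|Rg^{-1}Rg-T_*|\ \ge\ c\,\Big(\sup_B\|Dg\|\Big)^{-4}.$$

**Proof.** (a) Suppose the inequality fails. Then the closeness hypothesis of Lemma 3.3 holds for some large $\rho_1$ and every $\rho_2$. Let $D$ be a round ball about $0$ containing $g(\rho_1B)$. For large $k$, the loops $g(\lambda^ka)$ and $g(\lambda^kb)$ lie in $\mathbb R^4\setminus(D\cup\operatorname{Fix}R)$, whose fundamental group is $\mathbb Z$. Hence $\lambda^ka$ and $\lambda^kb$ commute in $A(\rho_1,\rho_2)\setminus L'$ for some $\rho_2$. This contradicts the lemma.

(b) By Theorem 3.2(d), there is a compactly supported symplectomorphism $G$ such that $\tau=G^{-1}RG$ equals $\sigma$ on $X_1$. Put $\tau_k=\Theta_k^{-1}\tau\Theta_k$. This involution equals $\sigma_k$ on $X_1$ and $\tau$ elsewhere. So the $\tau_k$ share a Lipschitz constant and converge uniformly to an involution $\tau_*$. Near any point other than $0$, we have $\tau_*=\tau_k$ for large $k$. Set $T_*=R\tau_*$.

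On $B$ we have $\tau_*=\sigma_*$. If $T_*$ factorised, the origin would have a neighbourhood $U\subset B$ with $\pi_1(U\setminus L_*)=\mathbb Z$. But $U$ contains $\lambda^{-k}a$ and $\lambda^{-k}b$ for large $k$, and these loops do not commute.

For the last assertion, put $\Lambda=\sup_B\|Dg\|\ge1$ and $\delta=\sup_B|g^{-1}Rg-\tau_*|$. Since $R$ is an isometry, $\delta$ is the error in the statement. Choose a power $\rho$ of $\lambda$ with
$$(10\lambda^2\Lambda^2)^{-1}\le\rho\le(10\lambda\Lambda^2)^{-1},$$
and suppose that $\delta\le\varepsilon_0\rho/(4\Lambda^2)$.

A symplectic matrix and its inverse have the same norm. Hence $g^{-1}$ maps the ball of radius $1/\Lambda$ about $g(0)$ into $B$ and is $\Lambda$-Lipschitz there. Also $|Rg(0)-g(0)|\le\Lambda\delta$, so some $o\in\operatorname{Fix}R$ lies within $\rho/(8\Lambda)$ of $g(0)$.

The loops $g(\rho a)$ and $g(\rho b)$ therefore lie in the shell about $o$ with radii $3\rho/(4\Lambda)$ and $2\lambda\rho\Lambda$. The complement of $\operatorname{Fix}R$ in this shell has fundamental group $\mathbb Z$. The preimage of the shell lies in $A(\rho/(2\Lambda^2),\frac12)$, and Lemma 3.3 applies to that region. This is a contradiction, so
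$$\delta>\frac{\varepsilon_0\rho}{4\Lambda^2}\ge\frac{\varepsilon_0}{40\lambda^2}\,\Lambda^{-4}. \qquad∎$$

By (A), reversible symplectic networks approximate $T_*$ uniformly on $B$. The theorem says that their inner halves must become arbitrarily ill-conditioned as they do so.

## 4. Universal approximation on star-shaped domains

The knotting above accumulates at infinity or at a singular point. We now show that smoothness and an invariant star-shaped boundary remove the obstruction. The method is Gromov's (1985), applied equivariantly.

We need one further result. Suppose that an orientation-preserving involution of $S^3$ has fixed points and sends a tight contact form to its negative. Then it is equivariantly contactomorphic to complex conjugation on the standard sphere. This is the uniqueness of the real tight $S^3$ (Öztürk and Salepci, 2009; Onaran and Öztürk, 2021, Theorem 15), combined with equivariant Gray stability.

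**Theorem 4.1.** *Let $R$ be momentum reversal on $\mathbb R^4$.*

**(a)** *Let $\Omega$ be a compact strictly star-shaped domain. Let $T:\Omega\to\mathbb R^4$ be a smooth symplectic embedding such that $RT$ is an involution of $\Omega$. Then (1) holds on $\Omega$ for a symplectomorphism $g$ of $\mathbb R^4$. Consequently $T$ is a $C^\infty$ limit on $\Omega$ of reversible symplectic networks.*

**(b)** *Let $T$ be an $R$-reversible symplectomorphism of $\mathbb R^4$ with $T(tz)=tT(z)$ for all $t\ge1$ and all $z$ outside a ball. Then (1) holds on $\mathbb R^4$ for a diffeomorphism $g$.*

**Proof.** (a) Let $\sigma=RT$ and let $\alpha_0$ be the radial Liouville form. The primitive $\alpha=\frac12(\alpha_0-\sigma^*\alpha_0)$ of $\omega$ satisfies $\sigma^*\alpha=-\alpha$. Its Liouville field is $\sigma$-invariant and points outwards. Interpolating between $\alpha_0$ and $\alpha$ shows that $\alpha$ defines the tight contact structure on $\partial\Omega$.

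By Smith theory, $\operatorname{Fix}\sigma$ is a compact surface that is acyclic modulo 2, so it meets $\partial\Omega$. The result quoted above therefore applies. It identifies the end of the Liouville completion $\hat\Omega$, equivariantly and symplectically, with the end of $(\mathbb R^4,R)$.

Let $W\supset\Omega$ be the part of $\hat\Omega$ inside a large open bidisc $D\times D$. Compactify each disc to a sphere. This gives a closed symplectic manifold $Y=W\cup S_1\cup S_2$ with an anti-symplectic involution $\sigma$. The spheres $S_1,S_2$ are invariant, have square zero and equal area, meet once, and generate $H_2(Y)$.

Using an invariant metric, choose a compatible almost complex structure $J$ with $\sigma^*J=-J$ that is the product structure near $S_1\cup S_2$. By Gromov's theorem (McDuff and Salamon, 2012, §9.4), the $J$-spheres in the classes $[S_1]$ and $[S_2]$ form two foliations. Each leaf of one meets each leaf of the other once, transversely.

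Projection along the leaves gives a diffeomorphism $\Phi:Y\to S_1\times S_2$. It is equivariant, because $\sigma$ preserves both foliations. It is the identity on $S_1\cup S_2$ and near $S_1\cap S_2$.

Let $\beta_1,\beta_2$ be the pull-backs by $\Phi$ of the two area forms, and put $\omega_1=\beta_1+\beta_2$. This form is cohomologous to $\omega$. We have $\omega\wedge\beta_i>0$ and $\beta_1\wedge\beta_2>0$, so the segment from $\omega$ to $\omega_1$ consists of symplectic forms.

Write $\omega_1-\omega=d\zeta$. The left side vanishes near $S_1\cap S_2$ and pulls back to zero on each $S_i$. Subtracting an exact form, we can therefore make $\zeta$ vanish at every point of $S_1\cup S_2$. Replace $\zeta$ by $\frac12(\zeta-\sigma^*\zeta)$. The Moser isotopy is then equivariant and fixes $S_1\cup S_2$.

We obtain an equivariant symplectomorphism $(W,\sigma)\to(D\times D,R)$. Restrict it to $\Omega$ and extend by (B) to get $g$. Fact (A) gives the approximation.

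(b) The function $|z|^2+|\sigma z|^2$ is invariant, and it is homogeneous near infinity. A large sublevel set $\Omega$ satisfies the hypotheses of (a), with $\hat\Omega=\mathbb R^4$. Radial compression of both factors near infinity gives an equivariant diffeomorphism $\hat\Omega\to W$. Thus, equivariantly, $(\mathbb R^4,\sigma)\cong(D\times D,R)\cong(\mathbb R^4,R)$. ∎

## 5. Conclusion

Standard symplectic $\mathbb R^4$ carries knotted symplectic and anti-symplectic involutions, including bi-Lipschitz ones that are self-similar at infinity. The formula $Rg^{-1}Rg$ therefore does not describe all reversible symplectic dynamics in two degrees of freedom. For momentum reversal it does describe all smooth dynamics on a compact, symmetric, strictly star-shaped domain, and the networks of Valperga et al. are universal there.

We have not settled approximation on compact sets for arbitrary targets. Our knotted examples admit it by Theorem 3.2(d). Whether every reversible symplectomorphism of $\mathbb R^4$ does so, for momentum reversal, remains open.
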